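# A turnpike theorem with a cost-independent discount threshold for stable linear systems with separable convex costs

Claude

*Autonomous unpublished manuscript*

**Abstract** The long-run behaviour of discounted optimal control problems for an exponentially stable linear system is studied. The cost is a sum of convex functions of finitely many prescribed scalar outputs. These outputs include the controls, in which the cost is strictly convex and superlinear. Constraints are allowed under a Slater condition.

We ask whether there is a positive discount rate, determined by the linear system alone, below which all optimal paths converge to one steady state for every such cost. This is shown to be the case if and only if every maximal minor of the transfer matrix either vanishes identically or has no zero on the imaginary axis. The threshold is explicit, and the value loss decays, in an integral sense, at an exponential rate that is also independent of the cost. Neither smoothness nor a bound on the curvature is required.

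For a scalar control, the convergence result is extended to piecewise constant controls on quasi-uniform partitions, with a threshold that persists under refinement. Finally, for multi-box models of global warming with an unconstrained measurable control, quadratic control cost, and non-decreasing convex differentiable damage, convergence is proved at every discount rate.

**Keywords** Optimal control, discounting, turnpike property, transfer matrix, piecewise constant control, global warming

**MSC (2020)** 49J15, 49N05, 91B55, 91B76, 93D20

## 1 Introduction

Discounted control problems such as

$$\min_u\int_0^\infty e^{-rt}\Big(\frac\alpha2u(t)^2+z(x(t))\Big)dt\quad\text{subject to}\quad \dot x=Ax+au+b,\quad x(0)=x_0, \tag{1.1}$$

with a convex damage function $z$ are used in economics to determine, for instance, a tax on carbon dioxide emissions (cf. [19]). Emmrich and Schmitt [5] solve (1.1) numerically, for a quadratic and for an exponential damage function. Their controls are constant on given time intervals and are frozen after a last date $t_N$.

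Such an ansatz reflects the long-run optimal policy only if that policy settles down at a steady state, which is the *turnpike property*. In a climate model, the dynamics is much better known than the damage function. One would therefore like to decide this property from the dynamics and the discount rate alone.

The classical turnpike theorems do not allow this. Cass and Shell [4], Rockafellar [14], and Brock and Scheinkman [3] require $r$ to be small in comparison with the curvature of the Hamiltonian. Scheinkman [15] obtains a threshold for each given smooth model (see also [11]). More recent results based on dissipativity or hyperbolicity likewise place conditions on the given cost (cf. [7], [18]). Results for every discount rate are known for special structures, such as a single state variable [8] or a Hamiltonian that is separable in state and costate [16]. On the other hand, convex models can have optimal cycles [1] and, in discrete time, chaotic optimal paths [12] under arbitrarily weak discounting.

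In this paper, we determine the stable linear systems that possess one threshold for all separable convex costs.

Let $A,B,C,D$ be real matrices describing a system with state $x\in\mathbb R^d$, control $u\in\mathbb R^m$, and output $w=Cx+Du\in\mathbb R^n$. The first $m$ outputs are the controls themselves: $w_j=u_j$ for $j\le m$. Let $U$ be the space of measurable controls with $\int_0^\infty e^{-rt}|u|\,dt<\infty$. In Section 4, $U$ is replaced by the subspace of step functions on a given partition. We consider

**Problem 1.1** *For given $r>0$, $b,x_0\in\mathbb R^d$, and $f_1,\dots,f_n:\mathbb R\to\mathbb R\cup\{\infty\}$, find $u\in U$ minimising*

$$J(u):=\int_0^\infty e^{-rt}f(w(t))\,dt,\qquad f(w):=\sum_{j=1}^nf_j(w_j),$$

*where $\dot x=Ax+Bu+b$, $x(0)=x_0$, and $w=Cx+Du$.*

This contains (1.1) with $z(x)=\sum_jz_j(c_j^{\mathsf T}x)$, as well as bounds on the controls and polyhedral state constraints with prescribed normals.

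The transfer matrix of the system is

$$G(s):=D+C(sI-A)^{-1}B.$$

For a set $S\subseteq\{1,\dots,n\}$ with $m$ elements, let $G_S$ consist of the rows of $G$ with index in $S$, and let $g_S:=\det G_S$. Note that $g_{\{1,\dots,m\}}=1$. The following assumptions will be used:

(A1) All eigenvalues of $A$ have negative real part.

(A2) Every $f_j$ is proper, convex, and lower semicontinuous. For $j\le m$, the function $f_j$ is strictly convex on its domain, and $f_j(v)/|v|\to\infty$ as $|v|\to\infty$.

(A3) There is a control $u^\circ\in U$ whose output $w^\circ$, for the initial state $x_0$, stays in a compact subset of the interior of $\{f<\infty\}$.

(A4) Every minor $g_S$ either vanishes identically or has no zero on the imaginary axis.

Under (A1), Assumption (A3) holds for all $x_0$ if only the controls are constrained, each to an interval of positive length. Assumption (A4) is generic. Indeed, replacing $A$ by $A-\delta I$ shifts all zeros by $-\delta$, so that (A4) holds for all but finitely many $\delta\ge0$.

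Our main result, Theorem 3.1, provides under (A1) and (A4) an explicit number $r_0>0$ that depends only on $A,B,C,D$. For $r<r_0$ and all data satisfying (A2) and (A3), the optimal path converges to the steady state. Theorem 3.2 shows that no such number exists if (A4) fails. Section 4 treats the scalar piecewise constant controls of [5]. Section 5 deals with large discount rates in models of global warming.

The proof compares the optimal path with one that gradually replaces each output by a shrunken local time average. By Jensen's inequality, this lowers every convex loss at once. The use of such averages is related to the multipliers of Zames and Falb [20]. The difficulty is to make the transition compatible with the dynamics, with an error in each output that is small *relative to that same output*.

For this purpose we use a dynamic version of the uniform bound for diagonally weighted projections (Stewart [17], Ben-Tal and Teboulle [2]). We combine it with a bound on the variation of rational functions, an idea that goes back to LeVeque and Trefethen [10].

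## 2 Well-posedness and steady states

The results of this section hold for both choices of $U$.

**Proposition 2.1** *Under (A1), (A2), and (A3), Problem 1.1 has exactly one solution.*

**Proof** The map $u\mapsto w$ is affine and continuous in $L^1(e^{-rt}dt)$, and every $f_j$ has an affine minorant. So $J$ is well defined, convex, and, by Fatou's lemma, lower semicontinuous. It is finite at $u^\circ$. The superlinear terms $f_1,\dots,f_m$ dominate the affine minorants of the other terms. The sublevel sets of $J$ are thus weakly compact by the criterion of de la Vallée Poussin. Uniqueness follows from strict convexity. #

A constant control $u$ has the equilibrium output $w^e(u):=G(0)u-CA^{-1}b$. We call $(\bar u,\bar q)\in\mathbb R^m\times\mathbb R^n$ a *steady state* if

$$\bar q\in\partial f(\bar w),\qquad G(r)^{\mathsf T}\bar q=0,\qquad\text{where } \bar w:=w^e(\bar u), \tag{2.1}$$

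and we then write $\bar x:=-A^{-1}(B\bar u+b)$. This notion does not involve $x_0$.

**Proposition 2.2** *Let (A1), (A2), and (A3) hold, and assume that*

$$|g_S(\rho)-g_S(0)|\le\frac{|g_S(0)|}{5m}\qquad\text{for all } S \text{ and all } \rho\in[0,r]. \tag{2.2}$$

*Then a steady state exists, and $\bar u$ is unique.*

**Proof** We first show that, for $\rho\in[0,r]$ and $v\in\operatorname{range}G(0)$, there are numbers $\beta_j\in[1/2,3/2]$ with

$$(\beta_1v_1,\dots,\beta_nv_n)^{\mathsf T}\in\operatorname{range}G(\rho). \tag{2.3}$$

Choose a set $S$ that maximises $|g_S(0)|/\prod_{i\in S}(|v_i|+\delta)$ for all $\delta$ in some sequence $\delta\downarrow0$. Then $g_S(0)\ne0$. Put $E(s):=G(s)G_S(s)^{-1}$, with columns indexed by $S$.

The rows of $E$ with index in $S$ form the identity. For $j\notin S$ and $i\in S$, Cramer's rule gives $E_{ji}=\pm g_{S'}/g_S$, where $S'=(S\setminus\{i\})\cup\{j\}$. The choice of $S$ and (2.2) yield, respectively,

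$$|E_{ji}(0)v_i|\le|v_j|,\qquad |E_{ji}(\rho)-E_{ji}(0)|\le\frac{|E_{ji}(0)|}{2m}.$$

Since $v=E(0)v_S$, the vector $v':=E(\rho)v_S$ satisfies $|v_j'-v_j|\le|v_j|/2$ for all $j$. This proves (2.3).

Next we derive an a priori bound. The control $u^\circ$ and its state are bounded. A subsequence of their time averages therefore converges to an equilibrium, whose output $w^e(u')$ is an interior point of $\{f<\infty\}$. Let $q\in\partial f(w^e(u))$ and $v:=w^e(u)-w^e(u')$. The subgradient inequality, tested with $w^e_j(u')\pm\delta$, gives

$$q_jv_j\ge f_j(w_j^e(u))+\delta|q_j|-K \tag{2.4}$$

with fixed $\delta,K>0$. If $G(\rho)^{\mathsf T}q=0$ for some $\rho\in[0,r]$, then $\sum_j\beta_jq_jv_j=0$ by (2.3). Together with (2.4) and superlinearity, this implies $|u|+|q|\le R$ with a constant $R$ independent of $\rho$.

For $p\in\mathbb R^m$, let $u(p)$ be the unique minimiser of $f(w^e(u))-p^{\mathsf T}u$, and let

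$$\Phi(p):=\{q\in\partial f(w^e(u(p))):\ G(0)^{\mathsf T}q=p\}.$$

This set is convex. It is non-empty by the chain rule for subdifferentials, which applies because $w^e(u')$ is an interior point. Summing (2.4) shows that $u(\cdot)$ and $\Phi$ are bounded on bounded sets. As $\partial f$ has a closed graph, so has $\Phi$.

Put $\rho(q):=r\min\{1,\max\{0,R+1-|q|\}\}$. The map

$$q\mapsto\Phi\big((G(0)-G(\rho(q)))^{\mathsf T}q\big)$$

has bounded range, and so it has a fixed point $q$ by Kakutani's theorem. This point satisfies $G(\rho(q))^{\mathsf T}q=0$. Hence $|q|\le R$ and $\rho(q)=r$, which proves existence.

For two steady states, (2.3) gives $\sum_j\beta_j(\bar q_j-\bar q_j')(\bar w_j-\bar w_j')=0$. Every term is nonnegative by monotonicity and therefore vanishes. Strict convexity of $f_1,\dots,f_m$ now implies $\bar u=\bar u'$. #

Given a steady state, we define the *value loss* (cf. [11]) by

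$$\ell(v):=\sum_{j=1}^n\ell_j(v_j),\qquad \ell_j(v_j):=f_j(\bar w_j+v_j)-f_j(\bar w_j)-\bar q_jv_j.$$

Each $\ell_j$ is convex and nonnegative with $\ell_j(0)=0$. The part of $\int_0^\infty e^{-rt}\bar q^{\mathsf T}w\,dt$ that depends on the control equals $\bar q^{\mathsf T}G(r)\int_0^\infty e^{-rt}u\,dt=0$. Problem 1.1 is thus equivalent to minimising

$$L(u):=\int_0^\infty e^{-rt}\ell(w(t)-\bar w)\,dt. \tag{2.5}$$

## 3 Convergence

Let (A1) and (A4) hold, and let $\chi(s):=\det(sI-A)$. By Schur's determinant formula, $\chi g_S$ is a real polynomial. Its degree is at most $d$, since $g_S$ is bounded at infinity. Define

$$\Theta:=\max_{S:\,g_S\not\equiv0}\ \sum_\zeta\frac1{|\operatorname{Re}\zeta|},$$

where $\zeta$ runs through the roots of $\chi$ and the roots of $\chi g_S$, counted with multiplicity. So $\Theta$ is a sum of time constants of the system.

**Theorem 3.1** *Let (A1) and (A4) hold, and let*

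$$r_0:=\frac1{20000\,n\,d\,\Theta}.$$

*For every $r\in(0,r_0)$ and all $b,x_0,f_1,\dots,f_n$ satisfying (A2) and (A3), there is a steady state with unique $\bar u$, and the solution of Problem 1.1 satisfies*

$$\int_0^\infty e^{(r_0-r)t}\,\ell(w(t)-\bar w)\,dt<\infty. \tag{3.1}$$

*Moreover, $x(t)\to\bar x$ and $\int_t^{t+1}|u-\bar u|\,ds\to0$ as $t\to\infty$. If $f_1,\dots,f_m$ are strongly convex, then $|x(t)-\bar x|=O(e^{-(r_0-r)t/2})$.*

The value of the integral in (3.1) depends on the cost and on $x_0$, but the exponent does not.

The proof needs some preparation. Let $\sigma:=1/(3\Theta)$ and $\Sigma:=\{s\in\mathbb C:|\operatorname{Re}s|\le\sigma\}$. All roots $\zeta$ above satisfy $|\operatorname{Re}\zeta|\ge3\sigma$. Therefore $\|e^{tA}\|=O(e^{-2\sigma t})$, and $|g_S'/g_S|\le3\Theta/2$ on $\Sigma$ whenever $g_S\not\equiv0$. It follows that

$$g_S(\rho+i\omega)=g_S(i\omega)\,e^{\gamma}\quad\text{with}\quad|\gamma|\le\tfrac32\Theta|\rho|\le\tfrac12\qquad(\rho+i\omega\in\Sigma). \tag{3.2}$$

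In particular, (2.2) holds for $r\le r_0$.

Let $X:=L^1(\mathbb R;e^{-\sigma|t|}dt)$. A rational matrix that is bounded on $\Sigma$ is the sum of a constant and the two-sided Laplace transform of a kernel in $L^1(\mathbb R;e^{\sigma|t|}dt)$. It thus acts by convolution as a bounded operator between powers of $X$, and products of matrices correspond to compositions. We write $\mathcal G$ for the operator belonging to $G$:

$$\mathcal Gu(t)=Du(t)+\int_{-\infty}^tCe^{(t-s)A}Bu(s)\,ds.$$

A function $y=\mathcal Gu$ with $u\in X^m$ will be called a *trajectory*. Its control $u$ consists of its first $m$ components. The trajectories form a closed subspace of $X^n$.

**Lemma 3.1** *For arbitrary $\beta_1,\dots,\beta_n>0$, there is a projection $Py=P_\infty y+p*y$ of $X^n$ onto the space of trajectories, with a constant matrix $P_\infty$, such that*

$$|p_{ij}(t)|\le36\,d\,\frac{\beta_i}{\beta_j}\,\frac{e^{-\sigma|t|}}{|t|}\qquad(t\ne0). \tag{3.3}$$

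**Proof** Let $\Lambda:=\operatorname{diag}(1/\beta_j)$ and $F:=\Lambda G$. The maximal minors $\varphi_S$ of $F$ are positive multiples of the $g_S$. Put $M(s):=F(-s)^{\mathsf T}F(s)$. For $s=\rho+i\omega\in\Sigma$, the Cauchy–Binet formula and (3.2) give

$$\operatorname{Re}\det M(s)=\sum_S\operatorname{Re}\big(\varphi_S(-s)\varphi_S(s)\big)\ge\frac{\cos1}{e}\sum_S|\varphi_S(i\omega)|^2>0.$$

So $\Pi(s):=F(s)M(s)^{-1}F(-s)^{\mathsf T}$ is defined on $\Sigma$.

If we add $\epsilon$ times row $i$ to row $j$ in the factor $F(s)$ of $M(s)$, the determinant is multiplied by $1+\epsilon\Pi_{ij}(s)$. Applying the Cauchy–Binet formula again, we find

$$\Pi_{ij}(s)\det M(s)=\sum_S\pm\,\varphi_S(-s)\,\varphi_{(S\setminus\{j\})\cup\{i\}}(s), \tag{3.4}$$

where the sum is over all $S\ni j$ with $i\notin S\setminus\{j\}$. By (3.2) and the Cauchy–Schwarz inequality, its modulus is at most $e\sum_S|\varphi_S(i\omega)|^2$. Hence $|\Pi_{ij}|\le e^2/\cos1<14$ on $\Sigma$.

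Multiplying (3.4) by $\chi(s)\chi(-s)$ shows that $\Pi_{ij}$ is a quotient of polynomials of degree at most $2d$. The real and imaginary parts of $\omega\mapsto\Pi_{ij}(\rho+i\omega)$ are thus rational functions of degree at most $4d$. Each of them is constant or takes every value at most $4d$ times, and all values lie in $[-14,14]$. Consequently,

$$\int_{\mathbb R}|\Pi_{ij}'(\rho+i\omega)|\,d\omega\le2\cdot4d\cdot28=224\,d\qquad(|\rho|\le\sigma).$$

Let $k$ be the kernel of $\Pi-\Pi(\infty)$. Then $\Pi'(\rho+i\omega)$ is the Fourier transform of $-te^{-\rho t}k(t)$. Fourier inversion with $\rho=\pm\sigma$ yields $|t\,k_{ij}(t)|\,e^{\sigma|t|}\le224d/(2\pi)<36d$.

Finally, let $P$ be the operator belonging to $\Lambda^{-1}\Pi\Lambda$. Its kernel satisfies (3.3). We have $\Lambda^{-1}\Pi\Lambda\,G=G$, and $\Lambda^{-1}\Pi\Lambda$ equals $G$ times its own first $m$ rows. So $P$ fixes all trajectories and maps into the space of trajectories. #

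For $0<6\varepsilon\le\mu\le\sigma/5$ and $T>0$, we put

$$\kappa(t):=\frac\mu2e^{-\mu|t|},\qquad\theta(t):=\min\{1,e^{\varepsilon(t-T)}\}.$$

For a trajectory $y$ with $\int e^{-\mu|t|}|y|\,dt<\infty$, we measure the local size of its components by

$$Y_j:=\kappa*|y_j|+\kappa.$$

The second term only serves to make $Y_j$ positive. Note that

$$Y_j(s)\le e^{\mu|t-s|}Y_j(t),\qquad|\theta(s)-\theta(t)|\le\varepsilon|t-s|\,e^{\varepsilon|t-s|}\theta(t). \tag{3.5}$$

**Lemma 3.2** *For every such trajectory $y$, there is a trajectory $v$ such that, almost everywhere on $\mathbb R$,*

$$\Big|v_i-\theta\,\big(y_i-\tfrac12\kappa*y_i\big)\Big|\le162\,n\,d\,\frac\varepsilon\mu\,\theta\,Y_i\qquad(i=1,\dots,n).$$

**Proof** The function $\tilde y:=y-\frac12\kappa*y$ is a trajectory, since convolutions commute. It satisfies $|\tilde y_j|\le|y_j|+Y_j/2$. By (3.5),

$$\int e^{-2\mu|t-s|}|\tilde y_j(s)|\,ds\le\frac3\mu Y_j(t). \tag{3.6}$$

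For $k\in\mathbb Z$, let $s_k:=k/\sigma$ and

$$\theta_k(t):=\int_{-\infty}^t\theta'(s)\,\mathbf 1_{[s_k,s_{k+1}]}(s)\,ds.$$

These functions are non-decreasing, and their sum is $\theta$. Let $P^k$, with kernel $p^k$, be the projection of Lemma 3.1 for the weights $\beta_j=Y_j(s_k)$. Then $v^k:=P^k(\theta_k\tilde y)$ is a trajectory. Because of $P^k\tilde y=\tilde y$, we have

$$v^k(t)-\theta_k(t)\tilde y(t)=\int p^k(t-s)\big(\theta_k(s)-\theta_k(t)\big)\tilde y(s)\,ds.$$

If $\theta_k(s)\ne\theta_k(t)$, then $|t-s_k|\le|t-s|+1/\sigma$, and so

$$\frac{Y_i(s_k)}{Y_j(s_k)}\le e^{2/5}\,e^{2\mu|t-s|}\,\frac{Y_i(t)}{Y_j(t)}.$$

Furthermore, $\sum_k|\theta_k(s)-\theta_k(t)|=|\theta(s)-\theta(t)|$. Using (3.3) and (3.5), we obtain

$$\sum_k|v_i^k-\theta_k\tilde y_i|(t)\le36\,d\,e^{2/5}\varepsilon\,\theta(t)\sum_{j=1}^n\frac{Y_i(t)}{Y_j(t)}\int e^{-(\sigma-2\mu-\varepsilon)|t-s|}|\tilde y_j(s)|\,ds.$$

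Since $\sigma-2\mu-\varepsilon\ge2\mu$ and $108\,e^{2/5}<162$, estimate (3.6) bounds the right-hand side by $162\,nd\,(\varepsilon/\mu)\,\theta(t)Y_i(t)$. As $Y_i\in X$, the series $v:=\sum_kv^k$ converges in $X^n$. Its sum is the desired trajectory. #

**Proof of Theorem 3.1** The steady state is given by Proposition 2.2. From now on, $x,u,w,x_0,u^\circ,w^\circ$ denote deviations from it. Then $\dot x=Ax+Bu$, and the optimal control $u$ minimises $L(u)=\int_0^\infty e^{-rt}\ell(w)\,dt$.

We extend $u$, $w$, and $\phi(t):=Ce^{tA}x_0$ by zero to $t<0$. Then $y:=\mathcal Gu=w-\phi$ is a trajectory. Take $\mu:=\sigma/5$ and $\varepsilon:=r_0$. Since $r<\mu$, Lemma 3.2 applies. It gives, for every $T>0$, a trajectory $v=\mathcal Gu^v$ with

$$\Big|v_j-\theta\,\big(y_j-\tfrac12\kappa*y_j\big)\Big|\le\tfrac18\,\theta\,Y_j\qquad(j=1,\dots,n). \tag{3.7}$$

Assumption (A4) will not be used again. Below, $K$ denotes constants that may depend on all data of the problem but not on $T$.

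*A comparison control.* By (3.7) and $r<\mu$, the restriction of $u-u^v$ to $t\ge0$ belongs to $U$. Its output for the initial state $x_0$ is

$$\tilde w=w-v+Ce^{tA}\xi,\qquad\xi:=\int_{-\infty}^0e^{-sA}Bu^v(s)\,ds.$$

For $t<0$ we have $y(t)=0$ and $Y_j(t)\le Y_j(0)$. So (3.7) gives $|u^v(t)|\le K\theta(0)$ for $t<0$, and thus $|\xi|\le K\theta(0)$.

For $t\ge0$, the functions $|\phi|$, $\kappa*|\phi|$, and $\kappa$ are bounded by $Ke^{-\mu t}$, and $\theta(t)e^{-\mu t}\le\theta(0)$. Inserting $y=w-\phi$ into (3.7), we can therefore write $\tilde w=\hat w+w^{\rm rem}$, where

$$\hat w_j=(1-\theta)w_j+\theta\big(\tfrac12\kappa*w_j+h_j\big),\qquad|h_j|\le\tfrac18\kappa*|w_j|,\qquad|w^{\rm rem}|\le K_1\theta(0), \tag{3.8}$$

with $K_1>0$ independent of $T$.

*The loss of $\hat w$.* Fix $t$ and $j$, and write $h_j(t)=c\,(\kappa*|w_j|)(t)$ with $|c|\le1/8$. Then

$$\tfrac12(\kappa*w_j)(t)+h_j(t)=\int\kappa(t-s)\big(\tfrac12+c\operatorname{sgn}w_j(s)\big)w_j(s)\,ds.$$

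The factor in brackets lies in $[3/8,5/8]$, and $\int\kappa=1$. Since $\ell_j$ is convex and nonnegative with $\ell_j(0)=0$, Jensen's inequality yields

$$\ell(\hat w)\le(1-\theta)\,\ell(w)+\tfrac58\,\theta\,\big(\kappa*\ell(w)\big).$$

As $r\le\varepsilon$, the logarithmic derivative of $\theta(t)e^{-rt}$ has modulus at most $\varepsilon$. Moreover, $\int\kappa(t)e^{\varepsilon|t|}dt=\mu/(\mu-\varepsilon)\le6/5$. With

$$Q:=\int_0^\infty\theta(t)\,e^{-rt}\ell(w(t))\,dt,$$

Fubini's theorem now gives

$$\int_0^\infty e^{-rt}\ell(\hat w)\,dt\le L(u)-Q+\tfrac58\cdot\tfrac65\,Q=L(u)-\tfrac14Q. \tag{3.9}$$

*The remainder.* By (A3), there are $\delta,K_2>0$ such that $\ell(w^\circ(t)+h)\le K_2$ whenever $|h|\le\delta$. Let $\eta:=K_1\theta(0)/\delta$, which is at most $1/2$ for large $T$. The control $(1-\eta)(u-u^v)+\eta u^\circ$ has the output

$$(1-\eta)\,\hat w+\eta\Big(w^\circ+\frac{1-\eta}\eta\,w^{\rm rem}\Big).$$

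Optimality of $u$, convexity, and (3.9) imply

$$L(u)\le(1-\eta)\big(L(u)-\tfrac14Q\big)+\eta K_2/r.$$

Since $L(u)\ge0$, we get $Q\le8\eta K_2/r$. Dividing by $\theta(0)=e^{-\varepsilon T}$, we arrive at

$$\int_0^Te^{(\varepsilon-r)t}\ell(w(t))\,dt\le\frac{8K_1K_2}{\delta r}.$$

Letting $T\to\infty$ proves (3.1).

*Convergence of the path.* For $j\le m$, the convex function $\ell_j$ vanishes only at zero. So for every $\delta'>0$ there is $K'$ with $|u|\le\delta'+K'\ell(w)$. Hence $\int_t^{t+1}|u|\,ds\to0$, and $x(t)\to0$ by (A1).

In the strongly convex case, (3.1) gives $\int_0^\infty e^{(r_0-r)t}|u|^2dt<\infty$. The last assertion then follows from Duhamel's formula and the Cauchy–Schwarz inequality. #

We now show that (A4) is necessary. By a translation of the state and of the functions $f_j$, it suffices to consider $b=0$.

**Theorem 3.2** *Let (A1) hold and $b=0$. Assume that $g_S\not\equiv0$ and $g_S(i\omega)=0$ for some $S$ and some $\omega\in\mathbb R$.*

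*(a) Let $f_j(v)=v^2/2+|v|$ for $j\in S$ and $f_j(v)=v^2/2$ otherwise. For all but finitely many $r>0$, both $x\equiv0$ and a nonzero path $x(t)=\operatorname{Re}(\xi e^{i\omega t})$ are optimal for their initial states. So there is an optimal cycle if $\omega\ne0$, and more than one optimal rest point if $\omega=0$.*

*(b) For all $r,\gamma>0$, there are quadratic costs $f_j(v)=\Delta_jv^2/2$ with $\Delta_j>0$ and an initial state such that the optimal control satisfies $\int_0^\infty e^{\gamma t}|u|^2dt=\infty$.*

**Proof** Both parts rest on the following observation. Let $s\in\mathbb C$ be imaginary or, in the case of quadratic costs, sufficiently close to the imaginary axis, with $\operatorname{Re}s<r/2$. For $\hat u\in\mathbb C^m$, the control $u=\operatorname{Re}(\hat ue^{st})$ has, for a suitable $x_0$, the state $\operatorname{Re}((sI-A)^{-1}B\hat ue^{st})$ and the output $w=\operatorname{Re}(G(s)\hat ue^{st})$. Suppose that

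$$q(t):=\operatorname{Re}(\hat qe^{st})\in\partial f(w(t))\quad\text{for all } t,\qquad G(r-s)^{\mathsf T}\hat q=0. \tag{3.10}$$

Then $u$ is optimal, because every control $u'$ of finite cost satisfies

$$J(u')-J(u)\ge\int_0^\infty e^{-rt}q^{\mathsf T}(w'-w)\,dt=\operatorname{Re}\Big(\hat q^{\mathsf T}G(r-s)\int_0^\infty e^{-(r-s)t}(u'-u)\,dt\Big)=0.$$

(a) Take $s=i\omega$ and $\hat u\ne0$ with $G_S(i\omega)\hat u=0$, choosing $\hat u$ real if $\omega=0$. Then $w_j\equiv0$ for $j\in S$. Moreover $B\hat u\ne0$, since otherwise $G_S(\cdot)\hat u\equiv0$. So the state path is not zero.

For all but finitely many $r$, the matrix $G_S(r-i\omega)$ is invertible. There is then a vector $\hat p$ supported on $S$ such that $\hat q:=G(i\omega)\hat u+\hat p$ satisfies $G(r-i\omega)^{\mathsf T}\hat q=0$. After scaling $\hat u$, we have $|\hat p_j|\le1$ for all $j$, and (3.10) holds.

(b) Let $\Delta=\operatorname{diag}(\Delta_j)$ with $\Delta_j=R$ for $j\in S$ and $\Delta_j=1$ otherwise. By the Cauchy–Binet formula,

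$$R^{-m}\det\big(G(r-s)^{\mathsf T}\Delta G(s)\big)\to g_S(r-s)\,g_S(s)\qquad(R\to\infty)$$

uniformly near $i\omega$. By Hurwitz's theorem, the determinant has zeros $s_R\to i\omega$. Take $s=s_R$, a vector $\hat u$ in the kernel with $\operatorname{Re}\hat u\ne0$, and $\hat q=\Delta G(s)\hat u$. Then (3.10) holds, and the assertion follows as soon as $\operatorname{Re}s_R>-\gamma/2$. #

**Remark 3.1** *The outputs have to be prescribed. If $(A,a)$ in (1.1) is stable and controllable, every real polynomial of degree less than $d$ is the numerator of some $c^{\mathsf T}(sI-A)^{-1}a$. Choose the numerator $s$ if $d=2$ and $s^2+1$ if $d\ge3$. Theorem 3.2 then shows that no threshold is valid for all convex functions $z$ of the full state.*

## 4 Piecewise constant controls

In this section, the control is scalar as in [5]. The minors are then the entries $G_1=1,G_2,\dots,G_n$ of $G$. The space $U$ consists of the controls in $L^1(e^{-rt}dt)$ that are constant on the intervals $I_i=[t_i,t_{i+1})$ of a partition

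$$0=t_0<t_1<\cdots,\qquad\tau\le t_{i+1}-t_i\le\varrho\,\tau. \tag{4.1}$$

**Theorem 4.1** *Let $m=1$, let (A1) hold, and let $\varrho\ge1$ and $\bar\tau>0$ be given.*

*(a) Under (A4), there is a number $r_0>0$, depending only on $A,B,C,D,\varrho,\bar\tau$, for which the conclusions of Theorem 3.1 hold on every partition (4.1) with $\tau\le\bar\tau$.*

*(b) If we only assume that $G_j(0)\ne0$ whenever $G_j\not\equiv0$, the same is true with $r_0$ depending also on $\tau$.*

*(c) If $G_j(0)=0$ for some $G_j\not\equiv0$, no such $r_0$ exists on any partition.*

**Proof** Part (c) follows from Theorem 3.2 (a) with $\omega=0$, since the optimal controls found there are constant.

In the other two cases, (2.2) holds for small $r$ by continuity. We extend the partition by $t_{-i}:=-i\tau$. In view of the proof of Theorem 3.1, it suffices to find, for a step function $u$ and $y=\mathcal Gu$, a trajectory $v$ whose control is a step function and which satisfies

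$$\Big|v_j-\theta\big(y_j-\tfrac12\kappa*y_j\big)\Big|\le K\delta\,\theta\,Y_j,\qquad\delta:=\mu+\frac\varepsilon\mu. \tag{4.2}$$

Here and below, $K$ depends only on the quantities on which $r_0$ may depend. Choosing first $\mu$ and then $r_0=\varepsilon$ small enough gives (3.7) and (2.2). Components with $G_j\equiv0$ can be ignored. In case (b), $\sigma>0$ is any number such that all eigenvalues of $A$ have real part at most $-3\sigma$.

The functions $\kappa(t-\cdot)$, $\theta$, and $Y_j$ change by a bounded factor on each $I_i$. In particular, $\tau|u|\le KY_1/\mu$. We also have $|(\kappa*u)'|\le\mu Y_1$. Let $\tilde u:=u-\frac12\kappa*u$, and let $u^\flat$ be the step function with the value $\theta(t_i)\tilde u(t_i)$ on $I_i$. It follows that

$$|\theta\tilde u-u^\flat|\le K\delta\,\theta\,Y_1. \tag{4.3}$$

(b) Let $u_i$ be the value of $u$ on $I_i$, and let $C_j$ be the $j$-th row of $C$. For $0\le s<\tau$, we have

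$$y_j(t_i+s)=G_j(0)\,u_i+C_je^{sA}\xi_i$$

with some $\xi_i\in\mathbb R^d$. The functions $s\mapsto C_je^{sA}\xi$ are analytic and tend to zero. So the constant $1$ has a positive distance in $L^1(0,\tau)$ from the finite-dimensional space that they form. Hence $|u_i|\le K\int_{I_i}|y_j|\,dt$, and thus $Y_1\le KY_j$.

By (3.5) and (3.6),

$$|\mathcal G(\theta\tilde u)-\theta\,\mathcal G\tilde u|(t)\le K\int_{-\infty}^te^{-2\sigma(t-s)}|\theta(s)-\theta(t)|\,|\tilde u(s)|\,ds\le K\frac\varepsilon\mu\,\theta(t)Y_1(t).$$

Together with (4.3), this shows that $v:=\mathcal Gu^\flat$ satisfies (4.2).

(a) Let $\nu_j\in\{0,\dots,d\}$ be the order of the zero of $G_j$ at infinity. We first prove the inverse estimate

$$\tau^{\nu_j}Y_1\le KY_j. \tag{4.4}$$

The function $1/G_j$ has no pole in $\Sigma$. It is therefore the sum of a polynomial $\pi_j$ of degree $\nu_j$ and the transform of a kernel $k_j$ with $|k_j(t)|\le Ke^{-\sigma|t|}$. So $u=\pi_j(d/dt)\,y_j+k_j*y_j$ in the sense of distributions. We test this identity with $\varphi((t-t_i)/\tau)$, where $\varphi\in C_c^\infty(0,1)$ is fixed and has integral one. This gives

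$$\tau|u_i|\le K\tau^{-\nu_j}\int_{I_i}|y_j|\,dt+K\int_{I_i}|k_j|*|y_j|\,dt.$$

Multiplying by $\kappa(t-t_i)$, summing over $i$, and using $|k_j|*Y_j\le KY_j$, we obtain (4.4).

Now let $v^0$ be the trajectory given by Lemma 3.2, and let $h:=v_1^0-u^\flat$. By (4.3), $|h|\le K\delta\theta Y_1$. For each $i$, choose a step function $\hat h_i$ supported on $I_i\cup\dots\cup I_{i+d-1}$ that has the same moments of orders $0,\dots,d-1$ as $h_i:=h\mathbf 1_{I_i}$.

This moment problem is uniquely solvable, because a polynomial of degree less than $d$ with zero integral over $d$ disjoint intervals vanishes. After scaling by $\tau$, the interval lengths range over the compact set $[1,\varrho]^d$. Hence $\|\hat h_i\|_\infty\le K\|h_i\|_\infty$.

The $\nu_j$-fold primitive of $h_i-\hat h_i$ that vanishes to the left of $t_i$ is supported on the same $d$ intervals. It is bounded by $K\tau^{\nu_j}\|h_i\|_\infty$. With $\hat h:=\sum_i\hat h_i$, we thus have

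$$h-\hat h=\psi_j^{(\nu_j)},\qquad|\psi_j|\le K\tau^{\nu_j}\delta\,\theta\,Y_1\le K\delta\,\theta\,Y_j,$$

where (4.4) was used in the last step. The $j$-th component of $\mathcal G(h-\hat h)$ is the image of $\psi_j$ under the operator belonging to $s^{\nu_j}G_j(s)$. This rational function is bounded on $\Sigma$. By (3.5), the component is therefore bounded by $K\delta\theta Y_j$. So

$$v:=\mathcal G(u^\flat+\hat h)=v^0-\mathcal G(h-\hat h)$$

satisfies (4.2), and its control is a step function. #

As a consequence, we can estimate the effect of freezing the control after $t_N$, as is done in [5].

**Corollary 4.1** *In the situation of Theorem 4.1 (a) or (b), let $r<r_0$ and let (A2) and (A3) hold. Let $f_1$ be strongly convex and $f_2,\dots,f_n\in C^2(\mathbb R)$. If $J_N$ is the infimum of $J$ over the controls in $U$ that are constant on $[t_N,\infty)$, then*

$$0\le J_N-\min_UJ=O(e^{-r_0t_N}).$$

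**Proof** Use the optimal control up to $t_N$ and $\bar u$ afterwards. For $t\ge t_N$, the output then differs from $\bar w$ by $Ce^{(t-t_N)A}(x(t_N)-\bar x)$, whose first component is zero. On bounded sets, $\ell_j(v)\le Kv^2$ for $j\ge2$. By (2.5), the excess cost is $O(e^{-rt_N}|x(t_N)-\bar x|^2)=O(e^{-r_0t_N})$. #

Unlike the exponent $r$ provided by discounting, the exponent $r_0$ does not deteriorate as $r\to0$.

## 5 Results for models of global warming

In the model of Nordhaus and Wirl as used in [5], the concentration $x_1$ and the temperature $x_2$ obey

$$\dot x_1=-\zeta x_1+au+b_1,\qquad\dot x_2=\eta(\xi x_1-x_2+b_2).$$

For $w=(u,x_1,x_2)$, we find

$$G(s)=\Big(1,\ \frac a{s+\zeta},\ \frac{a\xi\eta}{(s+\zeta)(s+\eta)}\Big)^{\mathsf T}.$$

So (A1) and (A4) hold if $\zeta,\eta>0$. Theorems 3.1 and 4.1 then cover all convex damage functions of the temperature. They also cover bounds on the price and ceilings on concentration and temperature, provided (A2) and (A3) hold.

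The threshold of Theorem 3.1 is, however, far below the rate $r=0.03$ used in [5]. For a quadratic control cost, a different argument removes the restriction on $r$, also in larger models. In multi-box models, the response of the concentration to emissions and the response of the temperature to the forcing are both sums of decaying exponentials with positive weights (cf. [9], [6]). If the forcing is linear in the concentration, the transfer function from the control to the temperature is

$$\Gamma=\pm\Gamma_1\Gamma_2,\qquad\Gamma_i(s)=\sum_{k=1}^{d_i}\frac{c_{ik}}{s+\lambda_{ik}},\qquad c_{ik},\lambda_{ik}>0. \tag{5.1}$$

**Theorem 5.1** *Let (A1) hold with $m=1$ and $w=(u,y)$, where $y=c^{\mathsf T}x$ has the transfer function $\Gamma$. Admit all measurable controls. Consider the costs $\alpha u^2/2+z(y)$, where $\alpha>0$ and $z\in C^1(\mathbb R)$ is convex and non-decreasing.*

*(a) If $\Gamma$ has the form (5.1), then for every $r>0$ and every such cost, all optimal paths converge to a limit that is independent of $x_0$.*

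*(b) If $\Gamma(s)=(s+\lambda)^{-k}$ with $\lambda>0$ and $k\ge3$, this convergence holds for every such cost if and only if*

$$r<r_k:=\frac{2\lambda\sin(\pi/k)}{1-\sin(\pi/k)}.$$

**Proof** After changing the sign of $u$ if necessary, the impulse response $g$ belonging to $\Gamma$ is nonnegative. Let $H(s):=\Gamma(s)\Gamma(r-s)$. Adapting Popov's method [13] to the optimality condition, we first prove convergence under the assumption

$$\operatorname{Im}\frac1{H(i\omega)}\ge c_0\,\omega\qquad\text{for all }\omega>0\text{, with some } c_0>0. \tag{5.2}$$

Replacing $u$ by $\min\{u,0\}$ does not increase the cost. So the optimal control is non-positive, and $y$ is bounded from above. Since $z$ is Lipschitz continuous on every half-line $(-\infty,y_1]$, the function $q:=z'(y)$ is bounded. Bounded variations of $u$ therefore give

$$\alpha u(t)=-\int_0^\infty e^{-rs}g(s)\,q(t+s)\,ds. \tag{5.3}$$

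In particular, $u$ and $y$ are bounded.

Extend $q$ by zero to $t<0$, and let $h$ be the kernel of $H$. It is absolutely continuous, and $h$ and $h'$ decay exponentially in both directions. With the uncontrolled equilibrium value $y^0:=-c^{\mathsf T}A^{-1}b$, equation (5.3) leads to

$$y=y^0-\alpha^{-1}h*q+\phi\qquad(t\ge0), \tag{5.4}$$

where $\phi$ and $\dot\phi$ decay exponentially.

The integral $\int_0^Tq\dot y\,dt=z(y(T))-z(y(0))$ is bounded in $T$. Let $q_T:=q\mathbf 1_{[0,T]}$. By (5.4) and the decay of $h'$, the integral $\int q_T\,(h'*q_T)\,dt$ is also bounded in $T$. Plancherel's identity and (5.2) give

$$\int q_T\,(h'*q_T)\,dt=\frac1{2\pi}\int\big(-\omega\operatorname{Im}H(i\omega)\big)|\hat q_T(\omega)|^2d\omega\ge c_0\,\|h'*q_T\|_{L^2}^2.$$

By Fatou's lemma, $h'*q\in L^2$. This function is uniformly continuous and hence tends to zero. So $\dot y\to0$, which implies $h*q-H(0)q\to0$.

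Now (5.4) shows that $y+\alpha^{-1}H(0)z'(y)\to y^0$. As $H(0)>0$, the function $y$ converges to the unique solution $\bar y$ of

$$\bar y+\alpha^{-1}H(0)z'(\bar y)=y^0.$$

By (5.3) and (A1), $u$ and $x$ converge, too, and their limits do not depend on $x_0$.

(a) We may assume that the rates within each sum in (5.1) are distinct. Let $H_i(s):=\Gamma_i(s)\Gamma_i(r-s)$. Comparing residues gives

$$H_i(i\omega)=\sum_k\frac{b_{ik}}{\omega^2+\mu_{ik}+ir\omega},$$

where $\mu_{ik}:=\lambda_{ik}(\lambda_{ik}+r)$ and $b_{ik}:=c_{ik}(r+2\lambda_{ik})\Gamma_i(r+\lambda_{ik})>0$. With $b_i:=\sum_kb_{ik}$, the Cauchy–Schwarz inequality yields $|H_i(i\omega)|^2\le b_i\sum_kb_{ik}|\omega^2+\mu_{ik}+ir\omega|^{-2}$. Hence

$$\operatorname{Re}\frac1{H_i(i\omega)}\ge\frac{\min_k\mu_{ik}}{b_i},\qquad\operatorname{Im}\frac1{H_i(i\omega)}\ge\frac{r\omega}{b_i}.$$

Since $H=H_1H_2$, condition (5.2) follows.

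(b) Here $1/H(i\omega)=Z^k$ with $Z:=\omega^2+\lambda(\lambda+r)+ir\omega$. For $\omega>0$, the argument $\vartheta$ of $Z$ ranges over $(0,\arcsin(r/(r+2\lambda))]$.

If $r<r_k$, then $k\vartheta$ stays below a number smaller than $\pi$. Thus $\sin k\vartheta\ge c_1\sin\vartheta$ with some $c_1>0$. So $\operatorname{Im}Z^k\ge c_1|Z|^{k-1}r\omega$, which proves (5.2).

If $r\ge r_k$, there is $\omega>0$ with $H(i\omega)<0$. Let $\beta:=-\alpha/H(i\omega)$ and

$$z(y):=\frac\beta2\max\{y-y^0+1,0\}^2.$$

Then $\bar y>y^0-1$, so $z$ is quadratic near $\bar y$. For small $\delta>0$, put $y(t):=\bar y+\delta\cos\omega t$ and define $u$ by (5.3). Because of $-\beta H(i\omega)/\alpha=1$, the periodic response to $u$ is again $y$. By convexity, (5.3) is sufficient for optimality. We have thus found an optimal cycle. #

**Remark 5.1** *Part (a) covers the exponential damage function of [5] with $\zeta>0$, for measurable controls without bounds. For the $k$-dimensional system in part (b), we have $\Theta=2k/\lambda$ and $r_k\Theta\to4\pi$ as $k\to\infty$. So a restriction on $r$ is needed in Theorem 3.1, and a threshold valid for all systems cannot be of larger order than $1/\Theta$ along this family.*

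## 6 Conclusions

For stable linear systems with separable convex costs, we have characterised the existence of a turnpike threshold that does not depend on the cost. It exists exactly when no nontrivial maximal minor of the transfer matrix vanishes on the imaginary axis. Below the threshold, and under (A2) and (A3), no choice of the cost functions or of the bounds on the outputs can produce optimal cycles, chaos, or several steady states.

For a scalar control, the threshold persists for piecewise constant controls on quasi-uniform partitions. If the control cost is strongly convex and the other costs are smooth, freezing the control after a last date causes an error whose exponential rate depends on neither the discount rate nor the damage function.

The constant in Theorem 3.1 has not been optimised, and we do not know whether the factor $nd$ is needed. Systems with eigenvalues on the imaginary axis, such as the case $\zeta=0$ in [5], are not covered. It also remains open whether Theorem 5.1 (a) holds for general convex control costs.
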